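# AN ASYMPTOTICALLY TIGHT BUDGET THRESHOLD FOR CLUSTER IN-BETWEENNESS, ASSUMING NP ⊄ BPP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster in-betweenness asks whether a budgeted number of members of each cluster can reproduce a target coordinate by coordinate. This is known to be NP-complete even when the dimensionality $\delta$ and the cluster size $\xi$ are both bounded. We ask by what factor the budgets must grow before a reconstruction can be found efficiently. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the answer is
$$(1\pm o(1))\;\xi\,\bigl(1-\delta^{-1/\xi}\bigr)$$
as $\delta$ and $\xi$ tend to infinity at any relative rate.

More precisely, each integer factor $b<\xi$ has a critical dimensionality $D=(\xi/(\xi-b))^{\xi}$. For an absolute constant $C$, a randomized polynomial-time algorithm achieves factor $b$ when $\delta\le D/(Cb^7)$. When $\delta\ge Cb^7D$, factor $b$ is NP-hard under randomized reductions, provided that $\xi$ is a prime power or the Unique Games Conjecture holds.

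## 1 INTRODUCTION

**Beyond the dichotomy.** Anonymous (2027) formalizes in-betweenness as a covering problem, INBETWEEN-DECISION, and determines which of five parameters must be bounded to make it polynomial. Bounding dimensionality and cluster size is not enough: the problem is NP-complete for $\delta=3$ and $\xi=2$. That paper proposes approximation and relaxed covering as ways around its hardness results, and leaves open how much they can achieve.

**Why enlarge the budgets?** A witness explains a target by naming the objects that supply its symbols. If every budget is multiplied by $b$, the explanation becomes longer but stays exact. The factor $b=\xi$ is trivial, since it allows every object to be selected. This leads to our question:

> *If a target can be reconstructed within the given budgets, what is the least factor $b$, as a function of $\delta$ and $\xi$, for which a reconstruction within $b$ times the budgets can be found in polynomial time?*

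**Contributions.** Let $D=(\xi/(\xi-b))^\xi$. All hardness results below use randomized reductions. UGC denotes the Unique Games Conjecture, which we treat as a hypothesis.

- Factor $b$ is NP-hard for $\delta\ge Cb^7D$ if $\xi$ is a prime power or UGC holds. Without either condition, it is NP-hard with $D^{1+o(1)}$ in place of $D$, as $\xi\to\infty$ (Theorem 7).
- For every $\xi$, factor $b$ is achievable in expected polynomial time for $\delta\le D/(Cb^7)$ (Proposition 8).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal factor is therefore asymptotic to $\xi(1-\delta^{-1/\xi})$. For large $\delta$ and prime powers $\xi\le\ln\delta/(2\ln\ln\ln\delta)$, we determine it up to two consecutive integers (Theorem 10).
- Suppose part of the target may stay uncovered. Up to arbitrarily small errors, missing a fraction $(1-b/\xi)^{\xi}$ is achievable in any dimensionality. Beating $(1-b/\xi)^{\xi+3}$ is NP-hard for prime powers $\xi$ or under UGC (Proposition 9).

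**Scope.** The results are worst-case statements in which the number of clusters is unbounded. We have not optimized $C$ or the exponent 7.

**Example 1** (A DNA instance that needs larger budgets). *Let $A_1=\{AA,CC,GG\}$ and $A_2=\{AC,CA,TT\}$, each with budget 1, and let $I=\{AA,CC\}$. Both columns require $A$ and $C$. Every choice of one sequence per cluster omits one of these four requirements. With doubled budgets, $\{AA\}\subseteq A_1$ and $\{AC,CA\}\subseteq A_2$ reconstruct the target.*

**Example 2** (Three critical values). *Consider unit budgets. Discarding half of every cluster, $b=\xi/2$, has $D=2^\xi$. Discarding one member of every cluster, $b=\xi-1$, has $D=\xi^\xi$. For fixed $b$ and $\xi\to\infty$, the value $D$ tends to $e^b$.*

## 2 RELATED WORK

**Covering with Group Budgets.** Chekuri & Kumar (2004) give an approximation for set cover with group budgets that is logarithmic in the number of elements. For sets of size $\delta$, Trevisan (2001) derives hardness $\ln\delta-O(\ln\ln\delta)$ from the construction of Feige (1998). That construction has a natural group structure, so the case $\xi=\infty$ of our lower bound should be credited to them. Its groups, however, are much larger than its gap. It does not give the threshold for $\xi=O(\ln\delta)$, where the gap is a constant fraction of the group size.

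**Bounded Frequency.** If every element lies in at most $f$ sets, Saket & Sviridenko (2012) approximate set cover within $(f-1)(1-\delta^{-1/(f-1)})+1$. They give an essentially matching integrality gap for $f=\Theta(\ln\delta)$. Our formula has the same shape but concerns a different parameter: frequencies are unrestricted here, and the groups are small.

**Promise Satisfiability.** The rainbow-colouring hardness of Guruswami & Lee (2018) implies that factor $\xi-1$ is NP-hard in unbounded dimensionality, by using one requirement per hyperedge and colour. It does not locate the dimensionality at which this happens. Brandts et al. (2019) study a related promise problem over non-Boolean domains.

**Perfect Completeness.** We start from the pairwise-independence theorems of Chan (2016) and Austrin & Mossel (2009). Their yes-instances are only almost satisfiable, whereas reconstruction must be exact. Bafna & Vyas (2019) give general conversions to perfect completeness. Perfect completeness has also recently been obtained for 4-to-1 and 2-to-1 games (Fei et al., 2026; OpenAI, 2026). We use none of these conversions or games. Clause width enters the exponent of our dimensionality, so we give a conversion that adds only two literals.

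Table 1: Positioning of the results. *Matching* means that an algorithm and a hardness result agree up to a factor $1+o(1)$.

| Work | Group budgets | Bounded $\delta$ | Bounded $\xi$ | Matching |
|---|---|---|---|---|
| Anonymous (2027) | yes | yes | yes | exact problem only |
| Trevisan (2001) | implicit | yes | no | yes |
| Guruswami & Lee (2018) | implicit | no | yes | yes |
| Saket & Sviridenko (2012) | no | yes | no | no |
| **This work** | **yes** | **yes** | **yes** | **yes** |

## 3 FORMAL INVESTIGATION OF THE GAP-INBETWEEN PROBLEM

An instance consists of clusters $A_1,\dots,A_n\subseteq\Sigma^d$, budgets $k_1,\dots,k_n\in\mathbb N$, and a target $I\subseteq\Sigma^d$. A *requirement* is a pair $(\ell,p[\ell])$ with $p\in I$ and $\ell\in[d]$. A vector $v$ *supplies* the pairs $(\ell,v[\ell])$.

A *$b$-selection* consists of subsets $A_i'\subseteq A_i$ with $|A_i'|\le bk_i$. It is a *$b$-witness* if its vectors supply every requirement. The yes-instances of INBETWEEN-DECISION are those with a 1-witness.

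[`Gap-Inbetween`$(\delta,\xi,b)$] Given an instance with $d\le\delta$ and all $|A_i|\le\xi$, distinguish the case that it has a 1-witness from the case that it has no $b$-witness.

Throughout, $\delta$ and $1\le b<\xi$ are fixed integers, and
$$\alpha=1-b/\xi,\qquad D=\alpha^{-\xi},\qquad \Lambda=\ln D.$$
We also allow $\xi=\infty$, with $\Lambda=b$. Since $\Lambda$ decreases in $\xi$,
$$b\le\Lambda\le(b+1)\ln(b+1).\tag{1}$$
A promise problem is *hard* if SAT reduces to it by a randomized polynomial-time reduction with error at most $1/3$. The letter $C$ denotes one sufficiently large absolute constant.

### 3.1 NP-Hardness Boundary

We work with variables that have $\xi$ possible values. A *formula of width $w$* is a list of clauses with rational weights summing to one. Each clause is a disjunction of $w$ literals "$X=a$" on distinct variables. Fractions of clauses refer to the weights.

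A *$b$-list assignment* gives each variable a set of $b$ values. It *misses* a clause if no literal of the clause has its value in the corresponding list. Random lists miss each clause with probability $\alpha^w$.

Call $w$ *resistant for $\xi$* if, for every $\varepsilon>0$, it is NP-hard to distinguish these two kinds of width-$w$ formulas:

- **(Y)** Some assignment violates at most an $\varepsilon$ fraction of the clauses.
- **(N)** For every $b<\xi$, every $b$-list assignment misses at least a fraction $(1-b/\xi)^w-\varepsilon$.

The reduction has three steps. We find a resistant width close to $\xi$, make case (Y) satisfiable, and turn the missed fraction into a bound on the dimensionality.

**Proposition 3.** *For every prime power $q\ge\xi$, the width $q+1$ is resistant for $\xi$. Under UGC, the width $\xi+1$ is resistant for every $\xi\ge2$.*

Every point of the plane $\mathbb F_q^2$ lies on one of the $q+1$ lines through the origin. The linear forms defining these lines are thus pairwise independent, yet one of them always vanishes. Independence gives hardness through Chan's theorem, and the vanishing form gives a true literal. The proof is in Appendix A.1.1.

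**Example 4.** *For $q=2$, the forms $(y,x,x+y)$ take the values $000$, $011$, $101$ and $110$. Any two positions are uniform, and every word contains a zero.*

**Proposition 5.** *Let $w$ be resistant for $\xi$, and let $\zeta>0$. It is hard to distinguish satisfiable formulas of width $w+2$ from those in which every $b$-list assignment misses at least a fraction $\alpha^{w+2}-\zeta$. The clauses may be taken to have equal weights.*

We sample clauses and append to each two random literals on new helper variables. In case (Y), so few sampled clauses are violated that each can be given a helper of its own. The argument is the one underlying cuckoo hashing (Pagh & Rodler, 2004). In case (N), each helper occurs so often that no choice of lists does appreciably better than a random one. See Appendix A.1.2.

**Proposition 6.** *Let $r\ge2$ and $0<s\le1$. Suppose it is hard to distinguish satisfiable formulas of width $r$ from those in which every $b$-list assignment misses at least a fraction $s$. Then* `Gap-Inbetween`$(\delta,\xi,b)$ *is hard for all $\delta\ge200\,\xi r^2/s$, even with unit budgets.*

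Random sparsification, in the manner of Trevisan (2001), leaves every variable in $O(\xi r/s)$ clauses. Variables then become clusters. Clauses without a common variable can share a coordinate, because each clause has its own symbol. See Appendix A.1.3.

Let $\kappa(\xi)=q/\xi$, where $q$ is the least prime power with $q\ge\xi$, and let $\kappa(\infty)=1$. Then $1\le\kappa\le2$, and $\kappa(\xi)\to1$ by the prime number theorem.

**Theorem 7.** `Gap-Inbetween`$(\delta,\xi,b)$ *is hard, even with unit budgets, whenever*
$$\delta\ge Cb^7D^{\kappa(\xi)}.$$
*The exponent is 1 for prime powers $\xi$. It may also be replaced by 1 if $\xi\ge4b^2$ or if UGC holds.*

*Proof.* First let $\xi\le4b^2$. Take $w=q+1$ from Proposition 3, and put $r=q+3\le4\xi$. Apply Propositions 5 and 6 with $\zeta=s=\alpha^r/2$. They give hardness for every $\delta$ that is at least
$$400\,\xi r^2\alpha^{-r}\le6400\,(\xi/\alpha)^3D^{q/\xi}.$$
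If $\xi\ge2b$, then $\xi/\alpha\le2\xi\le8b^2$. Otherwise $\xi/\alpha\le\xi^2<4b^2$. This proves the bound. Under UGC, the same calculation applies with $\xi$ in place of $q$.

Now let $\xi\ge4b^2$. Apply the first case to a power of two $\xi'\in(2b^2,4b^2]$, whose instances are also valid for $\xi$. The critical dimensionality $D'$ for $\xi'$ satisfies $\ln D'\le b+b^2/\xi'\le\Lambda+1$. Hence $D'\le eD$. □

### 3.2 Polynomial-Time Tractable Cases

**Proposition 8.** *Let $\delta\le D/(Cb^7)$, where $\xi=\infty$ is allowed. Given any instance with $d\le\delta$ and all $|A_i|\le\xi$, a randomized algorithm running in expected polynomial time either finds a $b$-witness or correctly reports that no 1-witness exists.*

Take a fractional solution $x$, and select each vector $v$ with probability $1-e^{-\Lambda x_v}$. By concavity, a cluster with budget 1 uses at most $\xi(1-e^{-\Lambda/\xi})=b$ vectors on average, and dependent rounding makes this a strict cap. Each requirement is missed with probability at most $1/D$.

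The local lemma then succeeds if each requirement interacts with only $\delta\cdot\mathrm{poly}(b)$ others. Two preliminary roundings arrange this. Repeated use of the local lemma to thin out a fractional solution goes back to Leighton et al. (2001). The full proof is in Appendix A.2.1.

The same tools apply to incomplete reconstruction.

**Proposition 9.** *Let $\xi$ be finite, let $\zeta>0$, and leave the dimensionality unbounded.*

1. *On yes-instances, a randomized polynomial-time algorithm finds a $b$-selection that misses an expected fraction of at most $\alpha^\xi+\zeta$ of the requirements.*
2. *Suppose $\xi$ is a prime power or UGC holds. It is hard to distinguish yes-instances from instances in which every $b$-selection misses at least a fraction $\alpha^{\xi+3}-\zeta$. This holds for a binary alphabet and a single target vector.*

The proof is in Appendix A.2.2.

Let $\rho(\delta,\xi)$ be the least integer $b$ for which a randomized polynomial-time algorithm finds, with probability at least $2/3$, a $b$-witness of every yes-instance with these bounds. Put $g=\xi(1-\delta^{-1/\xi})$, with $g=\ln\delta$ for $\xi=\infty$.

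**Theorem 10** (Threshold). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *As $\min(\delta,\xi)\to\infty$, we have $\rho(\delta,\xi)=(1\pm o(1))\,g$.*
2. *If $\xi$ is a prime power or $\infty$, or if UGC holds, then $|\rho-g|=O(\ln\ln\delta)$ as $\delta\to\infty$, uniformly in $\xi\ge2$.*
3. *Under the condition of part 2, fix $\theta>0$. For all sufficiently large $\delta$ and $2\le\xi\le\ln\delta/(2\ln\ln\ln\delta)$,*
$$\lfloor g-\theta\rfloor+1\le\rho\le\lceil g+\theta\rceil.$$
*In particular, $\rho=\lceil g\rceil$ whenever $g$ is farther than $\theta$ from every integer.*

*Proof.* Put $L=\ln\delta$ and $E=\ln C+7\ln(2L)$, and let $\delta$ be large. Let $G(t)=\xi(1-e^{-t/\xi})$, with $G(t)=t$ for $\xi=\infty$. This function is increasing and concave, with $G(0)=0$ and $G'\le1$. Moreover, $G(\Lambda)=b$ and $G(L)=g$.

The factor $b=\lceil G(L+E)\rceil$ is at most $2L$. If it equals $\xi$, it is trivially achievable. Otherwise $\Lambda\ge L+E$, and Proposition 8 applies.

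The factor $b=\lfloor G((L-E)/\kappa)\rfloor$ satisfies $1\le b<\xi$, $b\le L$ and $\kappa\Lambda\le L-E$, so Theorem 7 applies. Witnesses can be verified, so an algorithm achieving this factor would solve the gap problem. Hence
$$\bigl\lfloor G((L-E)/\kappa)\bigr\rfloor+1\le\rho\le\bigl\lceil G(L+E)\bigr\rceil.\tag{2}$$

By concavity, (2) gives $\kappa^{-1}(1-E/L)\,g\le\rho\le(1+E/L)\,g+1$. Part 1 follows because $\kappa\to1$ and $g\to\infty$.

In parts 2 and 3 we may take $\kappa=1$, and
$$|G(L\pm E)-g|\le Ee^{-(L-E)/\xi}.$$
This is at most $E=O(\ln L)$, which proves part 2. In the range of part 3 it is at most $E(\ln L)^{-3/2}=o(1)$. □

## 4 CONCLUSION

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient reconstruction in the regime $\{\delta,\xi\}$ costs a budget factor asymptotic to $\xi(1-\delta^{-1/\xi})$. Clusters much larger than $\ln\delta$ behave like unbounded ones. For clusters much smaller than $\ln\delta$, selecting everything is asymptotically optimal. Since the hard instances have unit budgets, ruling out an integer factor $b$ also rules out every real factor below $b+1$.

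Three gaps remain. The critical dimensionality is located only up to a factor polynomial in $b$. For general cluster sizes, that precision relies on UGC. Finally, the reductions are randomized, and we do not obtain the threshold from $\mathrm P\ne\mathrm{NP}$ alone.

## A ADDITIONAL CONTENT FOR SECTION 3

### A.1 NP-Hardness Results

#### A.1.1 Proof of Proposition 3

We use the following form of the main result of Chan (2016, Theorem 5.4).

> Let $\Gamma$ be a finite abelian group and $w\ge3$. Let $H\le\Gamma^w$ be a proper subgroup in which every pair of coordinates is uniform on $\Gamma^2$. An instance is a distribution of constraints $(X_1,\dots,X_w;a_1,\dots,a_w)$, where $a_i\in\Gamma$ and $X_i$ belongs to the $i$th of $w$ disjoint sets of variables. For every $\varepsilon'>0$, it is NP-hard to distinguish the following cases.
>
> - Some assignment $f$ has $(f(X_i)-a_i)_i\in H$ with probability at least $1-\varepsilon'$.
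> - For every assignment $f$, the tuple $(f(X_i)-a_i)_i$ is within total variation distance $\varepsilon'$ of uniform on $\Gamma^w$.

Chan expresses the second case as small bias on all nontrivial characters. This is equivalent because $\Gamma$ and $w$ are fixed.

*Proof of the first claim.* Take $\Gamma=\mathbb F_q$, $w=q+1$ and
$$H=\{(y,(x+ty)_{t\in\mathbb F_q}) : x,y\in\mathbb F_q\}.$$
Any two coordinates determine $(x,y)$, so they are uniform. Every word has a zero: either $y=0$, or the coordinate $t=-x/y$ vanishes.

Fix $S\subseteq\mathbb F_q$ of size $\xi$ as the new domain, and put $\beta=(\xi/q)^w$. Keep the constraints in which all $a_i\in S$, and replace each by the clause $\bigvee_i(X_i=a_i)$. If their total weight is below $\beta/2$, output a fixed satisfiable formula. Otherwise normalize the weights.

(Y) A constraint whose tuple lies in $H$ gives a true clause. Changing the values of $f$ that lie outside $S$ falsifies no literal. So at most a fraction $2\varepsilon'/\beta$ is violated.

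(N) Give every variable a set $M(X)\subseteq\mathbb F_q$ of a common size $c\ge1$. Choose each $f(X)\in M(X)$ uniformly and independently. The probability that $f(X_i)=a_i$ for all $i$ is then $c^{-w}\Pr[\forall i:a_i\in M(X_i)]$. It is also within $\varepsilon'$ of $q^{-w}$. Therefore
$$\bigl|\Pr[\forall i:a_i\in M(X_i)]-(c/q)^w\bigr|\le q^w\varepsilon'.$$

Taking $M(X)=S$ shows that the kept weight is within $q^w\varepsilon'$ of $\beta$. For small $\varepsilon'$, the fixed formula is thus not output. Now take $M(X)$ to be $S$ minus the list of $X$. The missed fraction is at least
$$\frac{\alpha^w\beta-q^w\varepsilon'}{\beta+q^w\varepsilon'}.$$
A sufficiently small $\varepsilon'$ gives both (Y) and (N). □

For the second claim we use the reduction of Austrin & Mossel (2009). We include its analysis because we need the conclusion for lists.

A unique game is a distribution of edges $(u,v,\pi)$ of a bipartite graph, where $\pi$ is a permutation of $[R]$. A labelling $\lambda$ satisfies the edge if $\pi(\lambda(v))=\lambda(u)$. UGC (Khot, 2002) states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

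*Proof of the second claim.* Let $w=\xi+1$, and define a distribution $\mu$ on $\mathbb Z_\xi^w$. With probability $\xi^{-2}$, all entries are zero. Otherwise one uniformly chosen entry is zero, and the others are independent uniform nonzero values.

A given entry vanishes with probability $\xi^{-2}+(1-\xi^{-2})/(\xi+1)=1/\xi$. Two given entries both vanish with probability $\xi^{-2}$. Hence every pair of entries is uniform, and some entry is always zero.

The literals of our formula are the triples $(i,v,x)$ with $i\in[w]$ and $x\in\mathbb Z_\xi^R$. The $\xi$ literals $(i,v,x+c\mathbf 1)$, for $c\in\mathbb Z_\xi$, are the values of one variable. Put $\eta=\varepsilon/(2w)$, with $\varepsilon$ rational, and generate a clause as follows.

1. Draw $u$ from its marginal, and draw $w$ independent edges $(u,v_i,\pi_i)$ at $u$.
2. Draw rows $z_1,\dots,z_w\in\mathbb Z_\xi^R$ whose $R$ columns are independent samples from $\mu$.
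3. Obtain $x_i$ from $z_i\circ\pi_i$ by resampling each entry uniformly, independently with probability $\eta$.
4. Output the disjunction of the literals $(i,v_i,x_i)$.

(Y) Give each variable its unique literal with $x(\lambda(v))=0$. A clause is violated with probability at most $w(\gamma+\eta)$.

(N) Let $f_{i,v}(x)$ indicate that $(i,v,x)$ is not listed. Its mean is $\alpha$. Let $g_{i,v}$ be its average over the noise of step 3, and put
$$F_{i,u}(z)=\mathbb E_{(v,\pi)\mid u}\,g_{i,v}(z\circ\pi).$$
The missed fraction equals $\mathbb E_u\mathbb E_z\prod_iF_{i,u}(z_i)$.

Write $\mathrm{Inf}_j(F)=\mathbb E(F-\mathbb E_jF)^2$, where $\mathbb E_j$ averages over coordinate $j$. Noise multiplies Fourier coefficients of degree $t$ by $(1-\eta)^t$, so
$$\sum_j\mathrm{Inf}_j(g_{i,v})\le\max_t t(1-\eta)^{2t}\le1/\eta.$$
By convexity, $\mathrm{Inf}_j(F_{i,u})\le\mathbb E_{(v,\pi)\mid u}\,\mathrm{Inf}_{\pi^{-1}(j)}(g_{i,v})$. The influences of $F_{i,u}$ therefore also sum to at most $1/\eta$.

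Fix $i$. Independently label each $u$ by $j$ with probability at least $\eta\,\mathrm{Inf}_j(F_{i,u})$, and each $v$ by $l$ with probability at least $\eta\,\mathrm{Inf}_l(g_{i,v})$. The expected value of this labelling is at least $\eta^2\,\mathbb E_u\sum_j\mathrm{Inf}_j(F_{i,u})^2$, and it is at most $\gamma$. Cauchy–Schwarz gives
$$\mathbb E_u\sum_j\mathrm{Inf}_j(F_{i,u})^{3/2}\le(\gamma/\eta^3)^{1/2}.\tag{3}$$

Now fix $u$, and replace the columns of $z$ by uniform columns one at a time. At column $j$, write $F_{i,u}(z_i)=a_i+d_i$, where $a_i=(\mathbb E_jF_{i,u})(z_i)$. Expand $\prod_i(a_i+d_i)$. Terms with at most two factors $d_i$ keep their expectation under the replacement, since pairs of entries are uniform under $\mu$.

Both $a_i$ and $a_i+d_i$ lie in $[0,1]$. By Taylor's theorem, the remaining terms therefore total at most $\sum_{i<i'<i''}|d_id_{i'}d_{i''}|$ in absolute value. Any two rows are independent and uniform at every stage, so
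$$\mathbb E|d_id_{i'}d_{i''}|\le\|d_id_{i'}\|_2\|d_{i''}\|_2=\|d_i\|_2\|d_{i'}\|_2\|d_{i''}\|_2.$$
By the arithmetic–geometric mean inequality, replacing column $j$ changes the expectation by at most $w^2\sum_i\mathrm{Inf}_j(F_{i,u})^{3/2}$.

After the last replacement the expectation is $\alpha^w$. By (3), the missed fraction is at least $\alpha^w-w^3(\gamma/\eta^3)^{1/2}$. A sufficiently small $\gamma$ gives both (Y) and (N). □

#### A.1.2 Proof of Proposition 5

*Proof.* Put $\Delta=\lceil12\xi/\zeta^2\rceil$ and $\varepsilon=\min\{\zeta/2,\,1/(2000\Delta)\}$. Take a formula on $n$ variables that satisfies (Y) or (N). Add two pools of $n$ helper variables each.

Generate $m=\Delta n$ clauses independently. Each consists of an original clause drawn by weight, together with one literal from each pool. The variables and values of these two literals are uniform and independent.

(Completeness) Fix an assignment as in (Y). Let $B$ be the set of samples whose original part it violates. Then $\mathbb E|B|\le n/2000$, so $|B|\le n/20$ with probability at least $0.99$.

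Condition on such a set $B$, which is independent of the helper literals. View each member of $B$ as an edge joining its two helpers. These are independent uniform edges between the pools. The expected number of cycles, including pairs of parallel edges, is at most
$$\sum_{t\ge1}|B|^{2t}n^{-2t}<0.01.$$

If there is no cycle, root each tree and give every edge its endpoint farther from the root. Distinct edges receive distinct helpers. Setting each of these helpers to the value demanded by its clause satisfies the whole formula.

(Soundness) Fix lists for all $3n$ variables. Each sample is missed with probability at least $(\alpha^w-\varepsilon)\alpha^2\ge\alpha^{w+2}-\zeta/2$. By Hoeffding's inequality, the missed fraction is below $\alpha^{w+2}-\zeta$ with probability at most $e^{-m\zeta^2/2}\le e^{-6\xi n}$. There are at most $2^{3\xi n}$ list assignments. A union bound leaves a failure probability below $0.01$. □

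#### A.1.3 Proof of Proposition 6

*Proof.* We transform a formula of width $r$ into an instance, with error below $0.02$. The reductions of Proposition 5 also have error at most $0.02$, so their composition with this one has error below $1/3$. For a general hard problem, the error here can be made as small as needed by increasing the integer $n$ below and the number of trials in the trimming step.

(Sparsification) Let $n$ be at least the number of variables. Let $\mu_X$ be the weight of the clauses containing $X$, so that $\sum_X\mu_X=r$. Make $\lceil\mu_Xn\rceil$ copies of $X$. There are at most $(r+1)n$ copies in all.

Put $\Delta=\lceil16\xi(r+1)/s\rceil$, and generate $m=\Delta n$ clauses independently. For each, draw an original clause by weight and replace each of its variables by an independent uniform copy. Satisfiability is preserved, since all copies can take the value of their original.

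In the other case, fix lists on the copies. Choosing one random copy of each variable gives a list assignment of the original formula. The variables of a clause are distinct, so each sample is missed with probability at least $s$.

By Chernoff's bound, at most $sm/2$ samples are missed with probability at most $e^{-sm/8}\le e^{-2\xi(r+1)n}$. There are at most $2^{\xi(r+1)n}$ list assignments. Except with probability $e^{-\xi(r+1)n}<0.01$, all of them miss more than $sm/2$ samples.

(Trimming) Delete every sample containing a copy that occurs in more than $6\Delta$ samples. A given copy occurs in a given sample with probability at most $1/n$. Hence a given sample is deleted with probability at most
$$r\binom m{6\Delta}n^{-6\Delta}\le r\,2^{-6\Delta}\le\frac r{64\Delta}\le\frac s{1024}.$$
By Markov's inequality, fewer than $sm/2$ samples are deleted, except with probability below $0.01$. This event can be checked, and the sampling repeated if it fails. Every list assignment then still misses a clause.

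(Encoding) If no clause remains, output a trivial yes-instance. Otherwise each clause shares a variable with fewer than $6r\Delta$ others. Greedily colour the clauses so that clauses sharing a variable have different colours. The number $d$ of colours used satisfies
$$d\le6r\Delta\le200\,\xi r^2/s.$$

Introduce one symbol for every clause, and a dummy symbol $\#_{X,a}$ for every literal. Define
$$v_{X,a}[\ell]=\begin{cases}c&\text{if a clause }c\text{ of colour }\ell\text{ contains the literal }X=a,\\ \#_{X,a}&\text{otherwise.}\end{cases}$$
The colouring ensures that there is at most one such $c$. The cluster of $X$ consists of its $\xi$ vectors $v_{X,a}$ and has budget 1.

In coordinate $\ell$, the $j$th target vector holds the $j$th clause of colour $\ell$. Shorter colour classes repeat their last clause. The requirements are thus exactly the clauses, and $v_{X,a}$ supplies exactly those containing $X=a$.

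A satisfying assignment gives a 1-witness. Conversely, a $b$-witness, padded to $b$ vectors per cluster, gives a $b$-list assignment that misses no clause. □

### A.2 Algorithmic Results

We use three known tools.

- **Integer rounding** (Beck & Fiala, 1981). Let $M$ be a 0/1 matrix with at most $u$ ones per column, and let $z$ be a rational vector. In polynomial time, one can round each entry of $z$ up or down so that each entry of $Mz$ changes by at most $u$.
- **Dependent rounding** (Srinivasan, 2001). Given rationals $p_v\in[0,1]$, one can efficiently sample a set of at most $\lceil\sum_vp_v\rceil$ items that avoids any fixed set $S$ with probability at most $\prod_{v\in S}(1-p_v)$. A dummy item reduces this to the case of an integer sum.
- **Local lemma** (Moser & Tardos, 2010). Consider events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $T$ events, itself included. If $epT\le1$, resampling avoids all events after an expected polynomial number of steps.

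#### A.2.1 Proof of Proposition 8

*Proof.* We may assume $1\le k_i\le|A_i|$. Occurrences of a vector in different clusters are treated as different vectors. Solve the linear program
$$x\ge0,\qquad\sum_{v\in A_i}x_v\le k_i\ \text{ for all }i,\qquad\sum_{v\text{ supplies }c}x_v\ge1\ \text{ for all requirements }c.\tag{4}$$
If it is infeasible, there is no 1-witness. Otherwise put
$$h=\lceil4\Lambda\rceil\ge4,\qquad u=\delta+1,\qquad P=(h+2)u,\qquad m=6h^3.$$

(Step 1: tokens) Each variable of (4) occurs in at most $u$ sums. Apply integer rounding to $(h+1)u\,x$, and regard the result as a number of *tokens* for each vector.

Every requirement is supplied by at least $hu$ tokens. Let it *designate* exactly $hu$ of them. Cluster $A_i$ has at most $(h+1)uk_i+u\le k_iP$ tokens. Split them into $k_i$ *piles*, each padded with blanks to size $P$. It now suffices to select at most $b$ vectors per pile.

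(Step 2: thinning) Draw $m$ tokens from each pile, uniformly and with replacement. For a given requirement, the number of draws that hit its designated tokens is a sum of independent indicators. Its mean is $mh/(h+2)$, which lies between $m(1-2/h)$ and $m$. By Chernoff's bound, the number is below $m(1-3/h)$ with probability at most
$$e^{-m/(2h^2)}=e^{-3h}.$$

This event depends on at most $hu$ piles, and each pile is relevant to at most $P\delta$ requirements. Since $u\le2e^\Lambda$, we may take
$$T=huP\delta\le h(h+2)u^3\le8e^{2h}.$$
As $e\cdot e^{-3h}\cdot8e^{2h}\le1$, the local lemma finds draws that avoid all these events. Let each requirement *mark* exactly $m(1-3/h)$ draws that supply it.

(Step 3: selection) In a given pile, let $m_v$ count the draws of vector $v$. The pile contains at most $\xi$ different vectors, and $\sum_vm_v\le m$. By concavity,
$$\sum_v\bigl(1-e^{-\Lambda m_v/m}\bigr)\le\xi\bigl(1-e^{-\Lambda/\xi}\bigr)=b.$$
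For $\xi=\infty$, the sum is at most $\Lambda=b$. Choose rationals $p_v\in[0,1]$ with
$$e^{-\Lambda m_v/m}\le1-p_v\le e^{-\Lambda m_v/m+1/(4m)}.$$
Apply dependent rounding independently in each pile. Every outcome selects at most $b$ vectors per pile.

Say that a requirement *fails* if no pile selects the vector of a draw that this requirement marked in that pile. Its marked draws involve at most $m$ pairs of a pile and a vector. It therefore fails with probability at most
$$\exp\bigl(-\Lambda(1-3/h)+1/4\bigr)\le e/D.$$

Failure depends on at most $m$ piles, and the draws of one pile are marked by at most $m\delta$ requirements. The local lemma thus applies if $e^2m^2\delta\le D$. By (1), we have $m^2=O(\Lambda^6)=O(b^7)$, so this follows from the hypothesis.

We obtain an outcome in which no requirement fails. It selects at most $bk_i$ vectors from $A_i$ and is therefore a $b$-witness.

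(Runtime) There are polynomially many piles, tokens and events. The linear program and the integer rounding take polynomial time. Both applications of the local lemma take expected polynomial time. □

#### A.2.2 Proof of Proposition 9

*Proof.* For part 1, solve (4) and put $p_v=1-e^{-\Lambda x_v}$. Concavity and Bernoulli's inequality give
$$\sum_{v\in A_i}p_v\le\xi(1-\alpha^{k_i})\le bk_i.$$
Apply dependent rounding independently in each cluster. This produces a $b$-selection that misses each requirement with probability at most $e^{-\Lambda}=\alpha^\xi$. Rounding the $p_v$ down to rationals, with total error at most $\zeta$, adds at most $\zeta$ to this probability.

For part 2, apply Propositions 3 and 5 with $w=\xi+1$. Encode the resulting formula as in Anonymous (2027, Proposition 6). There is one coordinate per clause, and each literal becomes the indicator vector of the clauses containing it. The literals of a variable form a cluster with budget 1, and the target is the all-one vector.

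A satisfying assignment gives a 1-witness. Every $b$-selection extends to a $b$-list assignment, and it leaves uncovered every coordinate whose clause that assignment misses. □
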